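\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\VS}{\mathrm{VS}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\Ltwo}{\mathbb{L}_2(\mathrm{d}\omega)}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{The learning curve of kernel interpolation\\ under continuous volume sampling}
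\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous volume sampling (VS) draws interpolation nodes with density proportional to the determinant of the kernel matrix. Belhadji, Bardenet and Chainais computed the mean of the interpolation operator under VS. The $\mathbb{L}_2$ error, the stability and the variance of the associated quadrature depend on its second moments. We show that VS with a random number of nodes obeys an integration by parts formula, which gives exact second-moment identities for every bounded Mercer kernel. For homogeneous kernels with a regular spectrum, and under an explicit fourth-moment condition, we deduce that the learning curve predicted by the Gaussian-feature heuristic is asymptotically exact. The relative error vanishes uniformly over all square-integrable targets, and no regularization is needed. This covers Korobov kernels in every fixed dimension $d\geq2$. For isotropic Sobolev kernels, we prove that the prediction has the right order but the wrong constant. Finally, with a small ridge, VS gives an unbiased kernel quadrature that attains the optimal Monte Carlo rate on Sobolev spaces and satisfies a central limit theorem.
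\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\F$, and let $\hat f$ be the kernel interpolant of a function $f$ at nodes $\bx=(x_1,\dots,x_n)$. \citet{BBC20} proposed to draw $\bx$ with density proportional to $\Det(k(x_i,x_j))$. They expressed $\EX\|f-\hat f\|_\F^2$ in closed form through the eigenpairs $(\sigma_m,e_m)$ of the kernel. This is possible because $f\mapsto\hat f$ is an orthogonal projection of $\F$, so that the squared error is linear in the random operator.

The $\mathbb{L}_2$ error, the sensitivity to noise and the variance of a quadrature are quadratic in that operator, and the closed form does not extend to them. The same authors asked about stability and about the effect of regularization, and later obtained upper bounds on the $\mathbb{L}_2$ error \citep{BBC23}.

Learning theory has a precise guess for the answer. Treat the values $e_m(x_i)$ as independent Gaussian variables. With $N$ nodes, one then finds
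\begin{equation}\label{eq:prediction}
\EX\|f-\hat f\|_2^2\approx\frac Nv\sum_m\Big(\frac{\lambda}{\sigma_m+\lambda}\Big)^2\langle f,e_m\rangle^2,
\qquad N=\sum_m\frac{\sigma_m}{\sigma_m+\lambda},\quad v=\sum_m\frac{\lambda\sigma_m}{(\sigma_m+\lambda)^2},
\end{equation}
where the middle equation defines $\lambda$. On a domain of fixed dimension, the values $e_m(x)$ are functions of a few coordinates and are far from independent. It is therefore unclear when \eqref{eq:prediction} should hold.

In this work, we prove \eqref{eq:prediction} under volume sampling, with a relative error controlled by the fourth moment of an explicit kernel. The number of nodes is random, with mean $N$ and variance $v$. For example, for the Korobov kernel of order $s$ in dimension $d\geq2$,
\[
\EX\|f-\hat f\|_2^2=\big(2s+o(1)\big)\sum_m\Big(\frac{\lambda}{\sigma_m+\lambda}\Big)^2\langle f,e_m\rangle^2
\qquad\text{uniformly in }f\in\mathbb{L}_2 ,
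\]
and interpolation multiplies the variance of independent noise by $2s-1+o(1)$. For $d=1$, the displayed formula is false. The main tool is an exact integration by parts formula. It also gives the order of the variance of regularized kernel quadrature, and a central limit theorem.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:VS} defines the design. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:sketch} proves the integration by parts formula and outlines the remaining arguments, which the appendices give in full.

\paragraph{Notation and assumptions.}
The space $\X$ is Polish, and $\omega$ is a Borel probability measure with full support. The kernel $k$ is bounded and continuous, and $\F$ is dense in $\Ltwo$. We write $\|\cdot\|_p$ for the norm of $\mathbb{L}_p(\mathrm{d}\omega)$. The integral operator $\bm\Sigma$ of $k$ has eigenvalues $\sigma_1\geq\sigma_2\geq\dots>0$ and orthonormal eigenfunctions $e_m$, and $k=\sum_m\sigma_me_m\otimes e_m$ pointwise \citep{StSc12}. The embedding of $g\in\Ltwo$ is $\mu_g=\bm\Sigma g$. For $\lambda>0$, let
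\[
k_\lambda(y,z)=\sum_m\frac{\sigma_m}{\sigma_m+\lambda}e_m(y)e_m(z),\qquad
\bar r_f=f-\int k_\lambda(\cdot,z)f(z)\dd\omega(z)=\lambda(\bm\Sigma+\lambda)^{-1}f .
\]
Thus $\|\bar r_f\|_2^2$ is the first sum in \eqref{eq:prediction}. Our nodes avoid any given null set almost surely, so they may be used to evaluate elements of $\Ltwo$. We write $|\bx|$ for the number of nodes, $\bx+z$ for the design with the node $z$ added, and $\bx_{-i}$ for the design with $x_i$ removed. By convention, $0/0=0$.

\section{Related work}\label{sec:related}

\subsection{Interpolation with determinantal nodes}

The identities of \citet{BBC20} describe the first moment of the interpolation operator. For finite domains, see also \citet{MDK20}. \citet{DLM20} use a determinantal design to compute the parameter error of minimum-norm linear regression exactly, again through first moments.

For $\sigma_m\asymp m^{-\alpha}$ and $N$ volume-sampled nodes, \citet{BBC23} bound the mean square $\mathbb{L}_2$ error by $\mathcal{O}(N^{-\alpha^2/(\alpha+1)})$ for $f\in\F$, and by $\mathcal{O}(N^{-\alpha})$ for $f=\mu_g$. These bounds do not require our Assumptions~\ref{hyp:regular} and~\ref{hyp:homogeneous}. For periodic Sobolev kernels, our results give $N^{-\alpha}$ and $N^{-2\alpha}$ respectively, and they identify the order of the error for each individual $f\in\Ltwo$.

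\subsection{Other designs}

The worst-case $\mathbb{L}_2$ error over the unit ball of $\F$ is well understood for optimized nodes \citep{DKU23,CDKU26}. Leverage-score sampling \citep{Bac17} and randomly pivoted Cholesky \citep{EpMo23,RPC27} reach optimal rates up to logarithms. For Sobolev kernels and quasi-uniform nodes, scattered data theory gives stability \citep{DeSc10} and error bounds outside the RKHS \citep{NWW06}. These results concern orders of magnitude over classes of functions.

\subsection{Learning curves}

Formula~\eqref{eq:prediction} and its relatives were derived heuristically for independent nodes by \citet{Sol99}, \citet{BCP20} and \citet{Sim23}, among others. \citet{Mal22} used it to predict that interpolation with $\sigma_m=m^{-\alpha}$ multiplies the noise variance by $\alpha-1$. \citet{ChMo24} prove multiplicative approximations of this kind for features with independent coordinates or convex concentration. \citet{MiSa24} prove them under concentration assumptions on the leading eigenfunctions and on the remaining part of the kernel matrix, and verify these for inner-product kernels on high-dimensional spheres.

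Our nodes are not independent, so our theorems neither imply nor follow from those. To our knowledge, \eqref{eq:prediction} had not been proved for interpolation with a classical kernel in fixed dimension, under either design.

\subsection{Randomized quadrature and lower bounds}

On the unit ball of the Sobolev space $H^t$ in dimension $d$, no randomized quadrature with $N$ nodes on average has error of smaller order than $N^{-1/2-t/d}$ \citep{Bak59,Nov88}. Two-stage methods reach this rate: they fit a control variate on one sample and integrate the residual on another \citep{Kri19}. A kernel version of this idea is due to \citet{OGC17}. Analyses of kernel quadrature usually bound the worst-case error, which lacks the factor $N^{-1/2}$; see \citet{BRS26} for recent results. For determinantal nodes, \citet{BaHa20} prove a central limit theorem at rate $N^{-1/2-1/(2d)}$, which does not improve with the smoothness of the integrand.

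\section{Volume sampling and DPPs}\label{sec:VS}

\subsection{Volume sampling with a random number of nodes}

\begin{definition}
Let $\lambda>0$ and $\tau\geq0$, and put $\bm K_\tau(\bx)=(k(x_i,x_j))_{i,j}+\lambda\tau\bm I$. The distribution $\VS(\lambda,\tau)$ on finite designs has density proportional to $\lambda^{-|\bx|}\Det\bm K_\tau(\bx)$ with respect to $\sum_{n\geq0}\omega^{\otimes n}/n!$.
\end{definition}

For $\tau=0$, conditionally on $|\bx|=n$, this is the distribution of \citet{BBC20}. Without conditioning, it is the determinantal point process (DPP) with kernel $k_\lambda$. The expansion
\begin{equation}\label{eq:minors}
\Det(\bm H+t\bm I)=\sum_{S\subset[n]}t^{n-|S|}\Det\bm H_S,\qquad \bm H\in\mathbb{R}^{n\times n},
\end{equation}
shows that $\VS(\lambda,\tau)$ is the union of that DPP and an independent Poisson process of intensity $\tau\omega$. It is the continuous form of the regularized DPP of \citet{Der19}. Its intensity is $k_\lambda(y,y)+\tau$, and
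\begin{equation}\label{eq:Nv}
N:=\EX|\bx|=\tau+\sum_m\frac{\sigma_m}{\sigma_m+\lambda},\qquad
v:=\Var|\bx|=\tau+\sum_m\frac{\lambda\sigma_m}{(\sigma_m+\lambda)^2}\leq N .
\end{equation}
Throughout, $\bx\sim\VS(\lambda,\tau)$ and $N\geq1$.

\subsection{The interpolant and the conditional intensity}

Define the cardinal functions $\ell_i$, the approximation $\hat f$ and the residual $r_f$ by
\[
(\ell_i(y))_i=\bm K_\tau(\bx)^{-1}k(\bx,y),\qquad \hat f=\sum_if(x_i)\ell_i,\qquad r_f=f-\hat f .
\]
This is interpolation if $\tau=0$, and kernel ridge regression otherwise. We study
\[
\Risk(f)=\EX\|f-\hat f\|_2^2\qquad\text{and}\qquad \Leb=\EX\sum_i\|\ell_i\|_2^2 .
\]
The number $\Leb$ is a mean-square version of the Lebesgue constant. If independent centered noise of unit variance is added to the data, the error becomes $\Risk(f)+\Leb$.

Let $k_\bx(y,z)=k(y,z)-k(y,\bx)\bm K_\tau(\bx)^{-1}k(\bx,z)$ and $p_\bx(y)=k_\bx(y,y)+\lambda\tau$. For $\tau=0$, $p_\bx$ is the squared power function. Since $\Det\bm K_\tau(\bx+z)=p_\bx(z)\Det\bm K_\tau(\bx)$, the definition of VS gives
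\begin{equation}\label{eq:GNZ}
\EX\sum_i\Phi(x_i,\bx_{-i})=\frac1\lambda\EX\int\Phi(z,\bx)\,p_\bx(z)\dd\omega(z)
\end{equation}
whenever $\Phi\geq0$ or either side converges absolutely. This is the Georgii--Nguyen--Zessin formula; see \citet{GeYo05} for general DPPs.

\section{Main results}\label{sec:main}

\subsection{Exact identities for every kernel}

Define
\[
\rho(z)=\frac{\int k_\bx(y,z)^2\dd\omega(y)}{\lambda\,p_\bx(z)} .
\]
Adding the node $z$ decreases $\int k_\bx(y,y)\dd\omega(y)$ by $\lambda\rho(z)$. Define also the quadrature
\begin{equation}\label{eq:Q}
Q_g(f)=\sum_iw_if(x_i),\qquad \bm w=\bm K_\tau(\bx)^{-1}(\mu_g+\lambda g)(\bx).
\end{equation}
It differs from the usual kernel quadrature by the term $\lambda g$. Let $w_\bx(z)$ be the weight that \eqref{eq:Q} gives to $z$ in the design $\bx+z$, or $0$ if $p_\bx(z)=0$.

\begin{theorem}\label{thm:identities}
For all $f,g\in\Ltwo$, we have $\EX r_f=\bar r_f$ and $\EX Q_g(f)=\int fg\dd\omega$. Moreover,
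\begin{equation}\label{eq:risk}
\Risk(f)=\EX\int(1+\rho)\,r_f\,\bar r_f\dd\omega,\qquad\qquad \Leb=\EX\int\rho\dd\omega,
\end{equation}
and, for $f,g\in\F$,
\begin{equation}\label{eq:variance}
\Var Q_g(f)=\EX\int g\,w_\bx\,r_f^2\dd\omega .
\end{equation}
Consequently, for all $f\in\Ltwo$,
\begin{equation}\label{eq:sandwich}
\|\bar r_f\|_2^2\leq\Risk(f)\leq\int\EX\big[(1+\rho)^2\big]\,\bar r_f^2\dd\omega .
\end{equation}
Finally, $\sup_{f\neq0}\Risk(f)/\|\bar r_f\|_2^2\geq N/v$.
\end{theorem}

The first sentence is the first-moment identity of \citet{BBC20}, extended beyond the RKHS. The important feature of \eqref{eq:risk} is that its right-hand side is \emph{linear} in the random residual. This reduces the study of all targets to that of the single random field $\rho$.

\subsection{The interpolation error of any element of $\Ltwo$}

\begin{assumption}\label{hyp:regular}
There are $A\geq1$ and $\gamma\in(0,1]$ such that $k_{t\lambda}(y,y)\leq At^{-\gamma}\big(k_\lambda(y,y)+\tau\big)$ for all $t\geq1$ and $y\in\X$.
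\end{assumption}

\begin{assumption}\label{hyp:homogeneous}
A group of measurable bijections preserving $\omega$ and $k$ acts transitively on $\X$.
\end{assumption}

Assumption~\ref{hyp:homogeneous} covers stationary kernels on compact groups and inner-product kernels on spheres. Under it, neither of the numbers
\[
\kappa=\frac1{N^3}\int k_\lambda(y,z)^4\dd\omega(z)\leq1,\qquad
B=1+\EX\min\Big\{N,\frac{\lambda N}{p_\bx(y)}\Big\}^{\gamma}
\]
depends on $y$. The second measures how often the power function is unusually small, and it will only appear to an arbitrarily small power. We always have $B\leq1+\min\{N,N/\tau\}^\gamma$. In the next two theorems, $\lesssim$ hides a constant that depends only on $A$, $\gamma$ and $\varepsilon$.

\begin{theorem}\label{thm:order}
Let $\varepsilon>0$. Under Assumption~\ref{hyp:regular}, for all $f\in\Ltwo$,
\[
\|\bar r_f\|_2^2\leq\Risk(f)\lesssim N^\varepsilon\|\bar r_f\|_2^2,\qquad \Leb\lesssim N^\varepsilon .
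\]
If Assumption~\ref{hyp:homogeneous} also holds, $N^\varepsilon$ can be replaced by $B^\varepsilon$.
\end{theorem}

Assumption~\ref{hyp:regular} is needed for a uniform bound. Indeed, let $\tau=0$, and suppose that $\Risk(f)\leq\gamma^{-1}\|\bar r_f\|_2^2$ for all $f$ and $\lambda$. By Theorem~\ref{thm:identities}, $-\lambda\,\mathrm{d}N/\mathrm{d}\lambda=v\geq\gamma N$. For a homogeneous kernel, this integrates to Assumption~\ref{hyp:regular} with $A=1$.

\subsection{The exact learning curve}

The following theorem is our main result.

\begin{theorem}\label{thm:exact}
Let $\varepsilon>0$ and $\tau\geq0$. Under Assumptions~\ref{hyp:regular} and~\ref{hyp:homogeneous},
\begin{equation}\label{eq:exact}
\sup_{f\in\Ltwo\setminus\{0\}}\left|\frac{\Risk(f)}{\|\bar r_f\|_2^2}-\frac Nv\right|
+\left|\Leb-\Big(\frac Nv-1\Big)\right|\lesssim\kappa^{1/24}B^\varepsilon .
\end{equation}
Moreover, $\kappa\leq\Var\big(p_\bx(y)/(\lambda N)\big)\lesssim\kappa^{1/6}B^\varepsilon$.
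\end{theorem}

The second statement interprets $\kappa$: up to the factor $B^\varepsilon$, it is small exactly when the power function is nearly deterministic. For fixed $A$ and $\gamma$, the right-hand side of \eqref{eq:exact} tends to zero if $\kappa$ decays like some power of $N$, or if $\kappa\to0$ and $\tau/N$ is bounded below. The theorem also applies to interpolation when $\kappa$ decays only logarithmically, as the next example shows.

We index the eigenvalues of a stationary kernel on $\mathbb{T}^d$ by frequencies $m\in\mathbb{Z}^d$, and take $\omega$ uniform.

\begin{corollary}[Korobov kernels]\label{cor:korobov}
Let $d\geq2$, $s>1/2$, $\sigma_m=\prod_{j=1}^d\max(1,|m_j|)^{-2s}$ and $\tau=0$. As $\lambda\to0$,
\[
\sup_{f\neq0}\left|\frac{\Risk(f)}{\|\bar r_f\|_2^2}-2s\right|\longrightarrow0,\qquad \Leb\longrightarrow2s-1 .
\]
\end{corollary}

The conclusion can fail when $\kappa$ is not small.

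\begin{proposition}[Sobolev kernels]\label{prop:sobolev}
Let $d\geq1$, $s>d/2$, $\sigma_m=(1+|m|^2)^{-s}$ and $\tau=0$. Uniformly in $\lambda\leq1$ and $f\in\Ltwo$, we have $\Risk(f)\asymp\|\bar r_f\|_2^2$ and $\Leb=\mathcal{O}(1)$. However,
\[
\liminf_{\lambda\to0}\Big(\sup_{f\neq0}\frac{\Risk(f)}{\|\bar r_f\|_2^2}-\frac Nv\Big)>0 .
\]
\end{proposition}

For these kernels, $\|\bar r_f\|_2\leq\lambda^{t/(2s)}\|f\|_{H^t}$ for $0\leq t\leq2s$, and $N\asymp\lambda^{-d/(2s)}$. The root mean square error is thus $\mathcal{O}(N^{-t/d})$ on $H^t$, from $t=0$ up to twice the smoothness of the RKHS.

\subsection{Variance and asymptotic normality of kernel quadrature}

Let $d_W$ be the Wasserstein distance of order one.

\begin{theorem}\label{thm:quadrature}
Let Assumptions~\ref{hyp:regular} and~\ref{hyp:homogeneous} hold, with $N\geq2$ and $\tau\geq b_0N$ for some $b_0>0$. For all $f\in\Ltwo$ and all bounded $g$,
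\begin{equation}\label{eq:varorder}
\frac{\|g\bar r_f\|_2^2}N\leq\Var Q_g(f)\lesssim\frac{\|g\|_\infty^2\|\bar r_f\|_2^2}N .
\end{equation}
If $f$ is bounded and $\|g\bar r_f\|_2>0$, then for every even $p\geq8$,
\begin{equation}\label{eq:clt}
d_W\left(\frac{Q_g(f)-\int fg\dd\omega}{\sqrt{\Var Q_g(f)}},\ \mathcal{N}(0,1)\right)\lesssim N^{-1/2+2/p}\left(\frac{\|g\|_\infty\|\bar r_f\|_p}{\|g\bar r_f\|_2}\right)^3 .
\end{equation}
The constants depend only on $A$, $\gamma$, $b_0$ and $p$.
\end{theorem}

No condition on $\kappa$ is needed. Since $\|\bar r_f\|_2^2\leq\lambda\|f\|_\F^2/4$, the mean square error for a fixed $f\in\F$ is $\mathcal{O}(\lambda/N)$. The worst-case analysis of \citet{BBC20} corresponds to $\mathcal{O}(\lambda)$.

For the Sobolev kernel and $\tau=b_0N$, with any fixed $b_0\in(0,1)$, the rule attains the optimal rate $N^{-1/2-t/d}$ on every $H^t$ with $0\leq t\leq2s$. If $f=\bm\Sigma f_0$, where $f_0\neq0$ has summable Fourier coefficients, then $\bar r_f/\lambda\to f_0$ uniformly. For $g=1$, \eqref{eq:clt} then gives a central limit theorem at the scale $N^{-1/2-2s/d}$. The condition $\tau>0$ cannot be dropped in this generality; see Appendix~\ref{app:counterexample}.

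\section{Sketch of the proofs}\label{sec:sketch}

\subsection{An integration by parts formula}\label{sec:ibp}

From now on, we use the rescaled quantities
\[
\nu=N\omega,\qquad L=\frac k{\lambda N},\qquad M=\frac{k_\lambda}N,\qquad C=\frac{k_\bx}{\lambda N},\qquad b=\frac\tau N,\qquad c(z)=C(z,z)+b .
\]
We identify these kernels with their integral operators on $\mathbb{L}_2(\mathrm{d}\nu)$. Then $L$ has eigenvalues $\sigma_m/\lambda$, $M=L(I+L)^{-1}$ and $\Tr M^2=N-v$. We write $C_z=C(\cdot,z)$, and $|\cdot|_p$ for the norm of $\mathbb{L}_p(\mathrm{d}\nu)$. The right-hand side of \eqref{eq:GNZ} becomes $\EX\int\Phi\,c\dd\nu$, and $\rho(z)=|C_z|_2^2/c(z)$.

Let $[f,h]=f(\bx)^\intercal(L(\bx)+b\bm I)^{-1}h(\bx)$, so that $\hat f(y)=[f,L_y]$ and $NQ_g(f)=[f,g+Lg]$. For a functional $F$ of the design, let $D_zF=F(\bx+z)-F(\bx)$. When $c(z)>0$, block inversion gives
\begin{equation}\label{eq:update}
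D_z[f,h]=\frac{r_f(z)r_h(z)}{c(z)},\qquad D_zr_f=-\frac{r_f(z)}{c(z)}\,C_z,\qquad D_zC=-\frac{C_z\otimes C_z}{c(z)} .
\end{equation}
We call $F$ \emph{moderate} if $|F|$ is bounded by a polynomial in $|\bx|$, and we set functionals to zero on singular designs.

\begin{proposition}\label{prop:ibp}
Let $f,h$ be bounded, with $f\in\F$ if $\tau=0$. For every moderate $F$,
\begin{equation}\label{eq:ibp}
\EX\Big[\Big([f,h]-\int f\,\bar r_h\dd\nu\Big)F\Big]=\EX\int\bar r_h(z)\,r_f(z)\,D_zF\dd\nu(z).
\end{equation}
\end{proposition}

\begin{proof}
Put $g=\bar r_h$, so that $h=g+Lg$. Since $[f,Lg]=\int g\hat f\dd\nu$,
\[
[f,h]-\int fg\dd\nu=[f,g]-\int g\,r_f\dd\nu .
\]
The $i$-th entry of $(L(\bx)+b\bm I)^{-1}f(\bx)$ is $r_f(x_i)/c(x_i)$, computed for the design $\bx_{-i}$. The denominator cancels the conditional intensity in \eqref{eq:GNZ}, and we get
\[
\EX\big[[f,g]F\big]=\EX\int_{\{c>0\}}g(z)\,r_f(z)\,F(\bx+z)\dd\nu(z).
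\]
If $\tau>0$, then $c>0$ everywhere. If $\tau=0$, then $r_f^2\leq\|f\|_\F^2\,p_\bx$ vanishes wherever $c$ does. In both cases the restriction to $\{c>0\}$ can be dropped. Also, $\|r_f\|_\infty$ is moderate, so all terms are integrable. Subtracting $\EX[F\int g\,r_f\dd\nu]$ concludes the proof.
\end{proof}

The left-hand side of \eqref{eq:ibp} is symmetric in $f$ and $h$, so we may choose which residual on the right is random. Applying it to the pair $(L_y,f)$, and noting that $r_{L_y}=C_y$, we obtain for every bounded $f$
\begin{equation}\label{eq:ibp2}
\EX\big[(r_f(y)-\bar r_f(y))F\big]=-\EX\int\bar r_f(z)\,C(y,z)\,D_zF\dd\nu(z).
\end{equation}
The choice $F=r_f(y)$ gives \eqref{eq:risk}; see Appendix~\ref{app:identities}.

\subsection{From the identity to the learning curve}

We combine \eqref{eq:ibp2} with a Poincar\'e inequality.

\begin{lemma}\label{lem:poincare}
For every square-integrable $F$, with real values or with values in a Hilbert space,
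\[
\EX|F-\EX F|^2\leq\EX\sum_i|F(\bx)-F(\bx_{-i})|^2=\EX\int c(z)\,|D_zF|^2\dd\nu(z).
\]
\end{lemma}

On finite sets, this follows from the spectral gap of \citet{ALOV19}. We give a direct proof in Appendix~\ref{app:poincare}. The lemma implies that $C$ has few large eigenvalues.

\begin{lemma}\label{lem:trace}
Under Assumption~\ref{hyp:regular}, $\EX\Tr C^p\lesssim N$ for every integer $p\geq1$. The constant depends only on $A$, $\gamma$ and $p$.
\end{lemma}

For homogeneous kernels, trace bounds are also pointwise bounds. They control all moments of $\rho(z)$, which gives Theorem~\ref{thm:order}. For Theorem~\ref{thm:exact}, we use \eqref{eq:ibp2} a second time, to transfer the smallness of $|M_z|_4^4=\kappa$ to the random quantity $|C_z|_4^4$. Lemma~\ref{lem:poincare} then shows that $\rho$ is close to a constant $a$. By \eqref{eq:risk}, $\Risk(f)\approx(1+a)\|\bar r_f\|_2^2$ for all $f$ at once. For $f=L_y$, this relation reads $a\approx(1+a)(1-v/N)$, which determines $a$.

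\section{Conclusion}

Volume sampling has exact second-moment identities in addition to its known first moments. They reduce the error for every square-integrable target to one random field, and they yield a checkable condition for the Gaussian learning curve. They also answer, in mean square, the questions of \citet{BBC20} on stability and regularization.

Our theorems concern a random number of nodes, with standard deviation at most $\sqrt N$. We have not proved them for a prescribed number of nodes or for independent nodes. We have not determined the Lebesgue constant in the supremum norm, and we made no attempt to optimize the exponent $1/24$.

\appendix

\section{Technical results borrowed from other papers}\label{app:borrowed}

\paragraph{Mixtures of projection DPPs.}
Let $\pi_m=\sigma_m/(\sigma_m+\lambda)$, and let $U$ contain each index $m$ independently with probability $\pi_m$. Given $U$, draw the projection DPP with kernel $\sum_{m\in U}e_m\otimes e_m$. The result is the DPP with kernel $k_\lambda$ \citep[Theorem~7]{HKPV06}. By \citet[Proposition~2]{BBC20}, it is also $\VS(\lambda,0)$.

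\paragraph{Poisson processes.}
A Poisson process $\bm\eta$ with finite intensity measure $\nu_0$ satisfies Mecke's formula, $\EX\sum_i\Phi(\eta_i,\bm\eta_{-i})=\EX\int\Phi(z,\bm\eta)\dd\nu_0(z)$. It also satisfies $\Var F\leq\EX\sum_i(F(\bm\eta)-F(\bm\eta_{-i}))^2$. See \citet[Chapters~4 and~18]{LaPe17}.

\paragraph{Stein's bound.}
For a square-integrable $Z$, the distance $d_W(Z,\mathcal{N}(0,1))$ is at most the supremum of $|\EX[\varphi'(Z)-Z\varphi(Z)]|$ over bounded $\varphi$ with $|\varphi'|\leq1$ and $|\varphi''|\leq2$ \citep[Lemma~2.4]{CGS11}.

\paragraph{Hyperbolic crosses.}
Let $\langle m\rangle=\prod_j\max(1,|m_j|)$ for $m\in\mathbb{Z}^d$. The Hardy--Littlewood inequality states that
\begin{equation}\label{eq:HL}
\Big\|\sum_ma_m\mathrm{e}^{2\pi\mathrm{i}m\cdot z}\Big\|_4^4\lesssim\sum_m|a_m|^4\langle m\rangle^2,
\end{equation}
with a constant depending on $d$. The case $d=1$ is in \citet[Chapter~XII]{Zyg59}, and the general case follows by applying it to one variable at a time. Moreover, $\#\{m:\langle m\rangle\leq t\}\sim\frac{2^d}{(d-1)!}t\log^{d-1}t$ as $t\to\infty$; see \citet{KSU15}.

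\section{Proofs}

We keep the notation of Section~\ref{sec:ibp}. Implied constants depend only on $A$, $\gamma$ and the exponents involved, and also on $b_0$ in Appendix~\ref{app:quadrature}. The exponent $\varepsilon>0$ is arbitrary and may change from line to line.

Write $L(y,z)=\langle\phi_y,\phi_z\rangle$ in the RKHS of $L$, and let $\Lambda=\int\phi_y\otimes\phi_y\dd\nu(y)$. Then $C(y,z)=\langle\phi_y,P\phi_z\rangle$, where $P=(I+b^{-1}\sum_i\phi_{x_i}\otimes\phi_{x_i})^{-1}$ if $b>0$. If $b=0$, then $P$ is the projection onto the orthogonal complement of the $\phi_{x_i}$. Put $\xi_y=P^{1/2}\phi_y$ and $W=P^{1/2}\Lambda P^{1/2}$. The operators $W$ and $C$ have the same nonzero eigenvalues, and $|\xi_z|^2\leq c(z)$. Hence
\begin{equation}\label{eq:rho}
\rho(z)=\frac{\langle\xi_z,W\xi_z\rangle}{c(z)}\leq\|C\|\leq\frac{\sigma_1}\lambda .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:identities}}\label{app:identities}

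Let $f\in\F$. Taking $F=1$ in \eqref{eq:ibp2} gives $\EX r_f=\bar r_f$. In particular $\EX C=M$, since $\bar r_{L_y}=M_y$. Taking $F=r_f(y)$ and using \eqref{eq:update} gives
\[
\EX r_f(y)^2-\bar r_f(y)^2=\EX\int\bar r_f(z)\,r_f(z)\,\frac{C(y,z)^2}{c(z)}\dd\nu(z).
\]
Integration in $y$ yields the first identity in \eqref{eq:risk}. The Jensen and Cauchy--Schwarz inequalities give \eqref{eq:sandwich}.

By \eqref{eq:rho}, it follows that $\Risk(f)\leq(1+\sigma_1/\lambda)^2\|f\|_2^2$ on $\F$. Given $f\in\Ltwo$, take $f_j\in\F$ converging to $f$ in $\Ltwo$ and almost everywhere. Then $r_{f_j}$ is a Cauchy sequence in $\mathbb{L}_2(\mathbb{P}\otimes\omega)$, and it converges almost everywhere to $r_f$. All of the above therefore extends to $\Ltwo$.

The function $\ell_i$ equals $C_{x_i}/c(x_i)$, computed for $\bx_{-i}$. The formula for $\Leb$ thus follows from \eqref{eq:GNZ}.

For $f,g\in\F$, apply \eqref{eq:ibp} with $h=g+Lg\in\F$, for which $\bar r_h=g$. The choice $F=1$ gives unbiasedness. The choice $F=[f,h]$, which is bounded, gives \eqref{eq:variance}, because $Nw_\bx=r_h/c$. For general $f$ and $g$, we have $NQ_g(f)=[f,g]+\int g\hat f\dd\nu$, and $\EX|[f,g]|\leq\EX\int|g\,r_f|\dd\nu$ by \eqref{eq:GNZ}. So $Q$ is a bounded bilinear map from $\Ltwo\times\Ltwo$ to $\mathbb{L}_1(\mathbb{P})$, and unbiasedness extends by density.

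For the last claim, put $H(z)=\int M_zC_z\dd\nu$, so that $\EX\int H\dd\nu=\Tr M^2$. Apply \eqref{eq:ibp2} with $f=L_y$ and integrate in $y$ to get
\[
\Cov(\Tr C,F)=-\EX\int H(z)\,D_zF\dd\nu(z).
\]
Since $D_z\Tr C=-\rho(z)$ and $D_z|\bx|=1$, we find $\Var\Tr C=\EX\int\rho H\dd\nu$ and $\Cov(\Tr C,|\bx|)=-\Tr M^2$. On the other hand, \eqref{eq:risk} for $f=L_y$, integrated in $y$, reads $\EX\Tr C^2=\EX\int(1+\rho)H\dd\nu$. With $\alpha=\Tr M^2/v=N/v-1$, we conclude that
\begin{equation}\label{eq:gap}
\EX\Tr C^2=\Tr M^2+\Var\Tr C=\frac Nv\Tr M^2+\Var\big(\Tr C+\alpha|\bx|\big).
\end{equation}
The ratio $\EX\Tr C^2/\Tr M^2$ is a weighted average over $y$ of $\Risk(L_y)/\|\bar r_{L_y}\|_2^2$, which proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:poincare}}\label{app:poincare}

The equality is \eqref{eq:GNZ}. By taking coordinates and truncating, we may assume that $F$ is real and bounded.

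First consider the projection DPP associated with an $n$-dimensional space $V$. Its density is $\Psi^2$, where $\Psi$ is the normalized determinant of an orthonormal basis of $V$. Let $\Pi_i$ be the projection onto $V$ in the $i$-th variable. These projections commute, so $I-\Pi_1\cdots\Pi_n\preceq\sum_i(I-\Pi_i)$. The function $F\Psi$ is antisymmetric, and the antisymmetric elements of $V^{\otimes n}$ are the multiples of $\Psi$. Therefore $\Pi_1\cdots\Pi_n(F\Psi)=(\EX F)\Psi$. Since $I-\Pi_i$ annihilates $F(\bx_{-i})\Psi$,
\[
\Var F\leq\sum_i\|(I-\Pi_i)F\Psi\|^2\leq\sum_i\big\|\big(F(\bx)-F(\bx_{-i})\big)\Psi\big\|^2,
\]
which is the claim for this process.

The DPP with kernel $\sum_{m\leq n}\pi_me_m\otimes e_m$ is the restriction to $\X$ of a projection DPP on $\X\sqcup[n]$, with orthonormal basis $\sqrt{\pi_m}\,e_m\oplus\sqrt{1-\pi_m}\,\bm 1_{\{m\}}$. Removing a point of $[n]$ does not change $F$, so the claim holds for this DPP too. In the mixture of Appendix~\ref{app:borrowed}, this DPP is $\VS(\lambda,0)$ conditioned on $U\subset[n]$. The probability of that event tends to one, and the claim for $\VS(\lambda,0)$ follows.

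Finally, the variance of a function of two independent variables is at most the sum of its two expected conditional variances. The Poisson inequality therefore extends the claim to $\tau>0$.\qed

\subsection{Proof of Lemma~\ref{lem:trace}}

The nodes have intensity $\bar c(y)=M(y,y)+b$ with respect to $\nu$. Let $\hat\Lambda=\sum_i\phi_{x_i}\otimes\phi_{x_i}/\bar c(x_i)$. Then $\EX\hat\Lambda=\Lambda$, and $P\preceq(I+\hat\Lambda)^{-1}$ because $\bar c\geq b$. Fix $t\geq2$, and define
\[
\zeta_y=\frac{(\Lambda+t)^{-1/2}\phi_y}{\sqrt{\bar c(y)}},\qquad X=\sum_i\zeta_{x_i}\otimes\zeta_{x_i},\qquad S=\EX X=\Lambda(\Lambda+t)^{-1}.
\]
By Assumption~\ref{hyp:regular}, $|\zeta_y|^2\leq\beta:=\min(1,At^{-\gamma})$.

Let $n(t)$ be the number of eigenvalues of $C$ larger than $t$. There is a subspace of dimension $n(t)$ on which $\Lambda>t(I+\hat\Lambda)$ as quadratic forms. On it, $2(\Lambda-\hat\Lambda)>\Lambda+t$. Thus $S-X$ has at least $n(t)$ eigenvalues larger than $1/2$, and
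\begin{equation}\label{eq:count}
n(t)\leq4^j\Tr(X-S)^{2j},\qquad j\geq1 .
\end{equation}

We bound the right-hand side by symmetrization, in the manner of \citet{HuTr21}. Let $j$ be odd, and let $Y=X-X'$, where $X'$ is an independent copy of $X$. Then $\EX Y^j=0$. Write $\|Z\|_{(r)}=(N^{-1}\EX\Tr|Z|^r)^{1/r}$ and $\theta=\|Y\|_{(2j)}<\infty$. By Jensen's inequality, $\|X-S\|_{(2j)}\leq\theta$. Since $S\preceq I$ and $\Tr S\leq N$, we have $\|X\|_{(1)}\leq1$ and $\|X\|_{(2j)}\leq1+\theta$. By interpolation, $\|X\|_{(r)}\leq1+\theta$ for $1\leq r\leq2j$.

Expand $Y^j-(Y-\zeta\otimes\zeta)^j$ into words. Consider a word with $l\geq1$ factors $\zeta\otimes\zeta$, separated by powers $Y^{j_0},\dots,Y^{j_l}$ with $\sum_rj_r=j-l$. With $e=\zeta/|\zeta|$, its Hilbert--Schmidt norm is at most
\[
|\zeta|^{2l}\prod_{r=0}^l|Y^{j_r}e|\leq|\zeta|^{2l}\,|Y^{j-l}e|,
\]
by Jensen's inequality for the spectral measure of $Y$ at $e$. The square of this bound is at most $\beta^{2l-1}\langle\zeta,Y^{2j-2l}\zeta\rangle$. Apply Lemma~\ref{lem:poincare} to $Y^j$ in each of the two designs, and then H\"older's inequality:
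\[
\theta^{2j}\lesssim\sum_{l=1}^j\beta^{2l-1}\frac{\EX\Tr(XY^{2j-2l})}N\leq(1+\theta)\sum_{l=1}^j\beta^{2l-1}\theta^{2j-2l}.
\]
If $\theta\geq\beta$, this gives $\theta^2\lesssim\beta(1+\theta)$. In all cases, $\theta\lesssim\sqrt\beta$.

By \eqref{eq:count}, $\EX n(t)\lesssim Nt^{-\gamma j}$. Choose $j>p/\gamma$, and take expectations in
\[
\Tr C^p\leq2^{p-1}\Tr C+\int_2^\infty pt^{p-1}n(t)\dd t .
\]
Since $\EX\Tr C=\Tr M\leq N$, the lemma follows.\qed

\subsection{Proof of Theorem~\ref{thm:order}}

Let $\Theta=1+\|C\|$. By Lemma~\ref{lem:trace}, every moment of $\Theta$ is $\mathcal{O}(N)$. Applying this to a high moment and using Jensen's inequality, we get
\begin{equation}\label{eq:Theta}
\EX\Theta^p\lesssim N^\varepsilon\qquad\text{for all }p\geq1,\ \varepsilon>0 .
\end{equation}
The first claim follows from Theorem~\ref{thm:identities} and \eqref{eq:rho}.

For the rest of Appendix~B, Assumption~\ref{hyp:homogeneous} is also in force. The nodes then have intensity $\nu$, and
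\[
\EX c(z)=1,\qquad |M_z|_2^2=1-v/N,\qquad |M_z|_4^4=\kappa .
\]
Call a random function of one or two points \emph{invariant} if it is unchanged when the group acts on these points and on $\bx$ simultaneously. The law of an invariant $\Phi(z)$ does not depend on $z$, and we often omit the argument. For an invariant $\Phi(y,z)\geq0$, Fubini's theorem gives
\begin{equation}\label{eq:swap}
\EX\int\Phi(y,z)\dd\nu(y)=\EX\int\Phi(y,z)\dd\nu(z).
\end{equation}

Call a nonnegative random variable $Y$ \emph{tame} if $\EX Y^p\lesssim B^\varepsilon$ for all $p\geq1$ and $\varepsilon>0$. Sums, products and positive powers of tame variables are tame. Define
\[
n_z=\frac{C_z}{\sqrt{c(z)}},\qquad q(z)=|C_z|_2^2=\rho(z)c(z),\qquad \chi(z)=|C_z|_4^4=c(z)^2|n_z|_4^4 .
\]
Note that $|n_z|_2^2=\rho(z)$ and $n_z(y)^2\leq c(y)$. The second claim of the theorem follows from Theorem~\ref{thm:identities} and the next lemma.

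\begin{lemma}\label{lem:tame}
The variables $c(z)$, $\rho(z)$ and $|Cn_z|_2$ are tame. If $\Phi(y)$ is invariant and tame, so is $\int n_z^2\Phi\dd\nu$. In particular, $q(z)$, $|n_z|_4$ and $\chi(z)$ are tame.
\end{lemma}

\begin{proof}
Let $T_j(z)=\langle\xi_z,W^j\xi_z\rangle$. Since $\int T_j\dd\nu=\Tr C^{j+1}$, Lemma~\ref{lem:trace} gives $\EX T_j\lesssim1$.

Let $p\geq2$ be an integer, and apply \eqref{eq:ibp2} with $f=L_y$ and $F=c(y)^{p-1}$. Adding a node decreases $c(y)$, so $|D_zF|\leq F$. As $|M_y|_2\leq1$, we get $\EX c^p\leq\EX[c^{p-1}(1+\sqrt q)]$. Jensen's inequality gives $q^p\leq c^{p-1}T_p$. By H\"older's inequality,
\[
(\EX c^p)^{1/p}\leq1+(\EX q^{p/2})^{1/p}\leq1+\big(\EX c^{p-1}\,\EX T_p\big)^{1/(2p)} .
\]
Induction on $p$ shows that $\EX c^p\lesssim1$.

Put $\Xi=\min\{N,1/c(z)\}$, so that $\EX\Xi^\gamma\leq B$. Suppose that, for each integer $j\geq1$, we have $Y^j\leq\Xi\,U_j$ with $\EX U_j\lesssim B$. Then $Y$ is tame, because for all $j\geq2p/\gamma$,
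\[
\EX Y^p\leq\big(\EX\Xi^{2p/j}\,\EX U_j^{2p/j}\big)^{1/2}\lesssim B^{2p/(\gamma j)} .
\]
We use this criterion twice. We may assume $c(z)>0$, since otherwise $n_z=0$.

Let $e=\xi_z/\sqrt{c(z)}$, so that $|e|\leq1$, $\rho(z)=\langle e,We\rangle$ and $|Cn_z|_2^2=\langle e,W^3e\rangle$. For $l\in\{1,3\}$,
\[
\langle e,W^le\rangle^j\leq\langle e,W^{lj}e\rangle\leq\min\Big\{\Tr C^{lj},\frac{T_{lj}(z)}{c(z)}\Big\}\leq\Xi\,\Big(\frac{\Tr C^{lj}}N+T_{lj}(z)\Big).
\]
Hence $\rho(z)$ and $|Cn_z|_2$ are tame, and so is $q=\rho c$.

Next, the measure $n_z^2\dd\nu/(1+\rho(z))$ has mass at most one. Therefore
\[
\Big(\frac{\int n_z^2\Phi\dd\nu}{1+\rho(z)}\Big)^j\leq\int n_z^2\Phi^j\dd\nu\leq\Xi\,\Big(\frac1N\int c\,\Phi^j\dd\nu+\int C_z^2\Phi^j\dd\nu\Big).
\]
By \eqref{eq:swap}, the last factor has expectation $\EX[(c+q)\Phi^j]\lesssim B$. This proves the second assertion. The last one follows from $|n_z|_4^4\leq\int n_z^2c\dd\nu$.
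\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\subsubsection{The fourth moment of the residual kernel}

Apply \eqref{eq:ibp2} at a point $y'$, with $f=L_y$ and $F=C(y,y')^3$. By \eqref{eq:update}, $D_zC(y,y')=-n_z(y)n_z(y')$. We use the inequality $|t^3-(t-\delta)^3|\leq5|\delta|(t^2+\delta^2)$ and the identity $C(y',z)n_z(y)n_z(y')=C_z(y)n_z(y')^2$. They give
\[
\EX C(y,y')^4\leq M(y,y')\EX C(y,y')^3+5\EX\int|M_z(y)C_z(y)|\,n_z(y')^2\big(C(y,y')^2+n_z(y)^2n_z(y')^2\big)\dd\nu(z).
\]
Integrate in $y$ using H\"older's inequality, then integrate in $y'$, and divide by $N$:
\[
\EX\chi\leq\kappa^{1/4}\EX\Big[\chi(z)^{1/4}\Big(\chi(z)^{1/2}+5\int n_z^2\chi^{1/2}\dd\nu+5|n_z|_4^6\Big)\Big].
\]
The inner bracket is tame by Lemma~\ref{lem:tame}. So $\EX\chi\lesssim\kappa^{1/4}(\EX\chi)^{1/4}B^\varepsilon$, that is,
\begin{equation}\label{eq:chi}
\EX\chi\lesssim\kappa^{1/3}B^\varepsilon .
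\end{equation}

\subsubsection{Concentration of $\rho$}

We have $D_zc(y)=-n_z(y)^2$. By Lemma~\ref{lem:poincare}, \eqref{eq:swap} and \eqref{eq:chi},
\begin{equation}\label{eq:varc}
\Var c\leq\EX\big[c(z)|n_z|_4^4\big]=\EX\big[\chi(z)^{1/2}|n_z|_4^2\big]\lesssim\kappa^{1/6}B^\varepsilon .
\end{equation}
Conversely, let $F=\sum_iM(y,x_i)^2$. Then \eqref{eq:ibp2} gives $\Cov(c(y),F)=-\kappa$, and Lemma~\ref{lem:poincare} gives $\Var F\leq\kappa$. Hence $\Var c\geq\kappa$. This proves the second statement of the theorem.

Next, $D_zq(y)=-2n_z(y)(Cn_z)(y)+n_z(y)^2\rho(z)$. By Lemma~\ref{lem:poincare} and \eqref{eq:swap} again,
\[
\Var q\leq8\EX\Big[c(z)\int n_z^2(Cn_z)^2\dd\nu\Big]+2\EX\big[\rho(z)^2\chi(z)^{1/2}|n_z|_4^2\big].
\]
By H\"older's inequality, the variable in the first expectation is at most
\[
\chi(z)^{1/4}\cdot\sqrt{c(z)}\;|Cn_z|_2\;|n_z\,Cn_z|_4 .
\]
The last factor is tame: since $(Cn_z)(y)^2\leq q(y)\rho(z)$, we have $|n_z\,Cn_z|_4^4\leq\rho(z)^2\int n_z^2c\,q^2\dd\nu$. Thus \eqref{eq:chi} gives $\Var q\lesssim\kappa^{1/12}B^\varepsilon$.

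Let $a=\EX q$, and write $\rho-a=(q-a)+\rho(1-c)$. By \eqref{eq:varc},
\[
\EX[\rho^2(1-c)^2]\leq(\Var c)^{1/2}\big(\EX[\rho^4(1-c)^2]\big)^{1/2}\lesssim\kappa^{1/12}B^\varepsilon .
\]
Therefore
\begin{equation}\label{eq:rhoconc}
\big(\EX(\rho-a)^2\big)^{1/2}\lesssim\delta:=\kappa^{1/24}B^\varepsilon .
\end{equation}

\subsubsection{Identification of the constant}

By \eqref{eq:risk} and $\EX r_f=\bar r_f$, for every $f\in\Ltwo$,
\[
\big|\Risk(f)-(1+a)\|\bar r_f\|_2^2\big|=\Big|\EX\int(\rho-a)\,r_f\,\bar r_f\dd\omega\Big|\lesssim\delta\,\Risk(f)^{1/2}\|\bar r_f\|_2\lesssim\delta\,\|\bar r_f\|_2^2 .
\]
Here we used \eqref{eq:rhoconc}, and then Theorem~\ref{thm:order}. Similarly, $|\Leb-a|\lesssim\delta$.

For $f=L_y$, we have $N\Risk(f)=a$ and $N\|\bar r_f\|_2^2=1-v/N$. The last display then gives $|(1+a)v/N-1|\lesssim\delta$.

It remains to bound $N/v$. For $t\geq1$, we have $\frac\sigma{\sigma+\lambda}-\frac\sigma{\sigma+t\lambda}\leq t\frac{\lambda\sigma}{(\sigma+\lambda)^2}$. Summing over the spectrum and using Assumption~\ref{hyp:regular}, we get $N(1-At^{-\gamma})\leq tv$. The choice $t=(2A)^{1/\gamma}$ shows that $N/v\lesssim1$. Hence $|1+a-N/v|\lesssim\delta$, and \eqref{eq:exact} follows.\qed

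\subsection{Proof of Theorem~\ref{thm:quadrature}}\label{app:quadrature}

Put $h=g+Lg$, $r=r_f$, $u=r_h$ and $Z=N(Q_g(f)-\int fg\dd\omega)$. Since $[f,h]^2\leq b^{-2}\|h\|_\infty^2|\bx|\sum_if(x_i)^2$, the map $f\mapsto Z$ is continuous from $\Ltwo$ to $\mathbb{L}_2(\mathbb{P})$, by \eqref{eq:GNZ}. We may thus assume that $f$ is bounded. By \eqref{eq:ibp} and \eqref{eq:update}, for moderate $F$,
\begin{equation}\label{eq:Z}
\EX[ZF]=\EX\int g\,r\,D_zF\dd\nu,\qquad D_zZ=\frac{r(z)u(z)}{c(z)} .
\end{equation}

\subsubsection{The variance}

Take $F=\sum_ig(x_i)\bar r_f(x_i)$. Then $\Cov(Z,F)=|g\bar r_f|_2^2$, and $\Var F\leq|g\bar r_f|_2^2$ by Lemma~\ref{lem:poincare}. This gives the lower bound in \eqref{eq:varorder}.

For the upper bound, we compare $Q_g$ with a two-stage estimator. Write $\bx=\bx'\cup\bm\eta$, where $\bx'\sim\VS(\lambda,\tau/2)$ and $\bm\eta$ is an independent Poisson process of intensity $b\nu/2$. Let $Z'$ and $r'$ be defined from $\bx'$ with $b/2$ in place of $b$, keeping the same $\nu$ and $L$. Proposition~\ref{prop:ibp} does not depend on the choice of scale, so it applies to $\bx'$.

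Given $\bx$, the subset $S$ equals $\bx'$ with probability proportional to $(b/2)^{|\bx|-|S|}\Det(L(\bx)+\frac b2\bm I)_S$. Apply \eqref{eq:minors} with $t=b/2$ and $\bm H=L(\bx)+\frac b2\bm I+\theta f(\bx)h(\bx)^\intercal$, and differentiate at $\theta=0$. This gives $Z=\EX[Z'\mid\bx]$. Now use \eqref{eq:Z} for $\bx'$ given $\bm\eta$, and then Mecke's formula for $\bm\eta$ given $\bx'$:
\[
\EX Z^2=\EX[Z'Z]=\EX\int g\,r'\,D_zZ\dd\nu=\EX\Big[Z\Big(\frac2b\sum_{z\in\bm\eta}g(z)r'(z)-\int g\,r'\dd\nu\Big)\Big].
\]
The inner bracket has second moment $\frac2b\EX|gr'|_2^2$. By the Cauchy--Schwarz inequality,
\[
\Var Q_g(f)\leq\frac2\tau\|g\|_\infty^2\EX\|r'\|_2^2 .
\]
The design $\bx'$ satisfies Assumption~\ref{hyp:regular} with $2A$ in place of $A$, and its constant $B$ is at most $1+2/b_0$. Theorem~\ref{thm:order} completes the proof of \eqref{eq:varorder}.

\subsubsection{Bounds in $\mathbb{L}_p$}

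Since $\|P^{1/2}(I+\Lambda)P^{1/2}\|\leq\Theta$, we have $P\preceq\Theta(I+\Lambda)^{-1}$. It follows that
\[
b_0\leq c\leq\Theta,\qquad|C(y,z)|\leq\Theta,\qquad q\leq\Theta^2 .
\]
Two operator bounds result. First, $C$ maps $\mathbb{L}_2(\mathrm{d}\nu)$ to $\mathbb{L}_j(\mathrm{d}\nu)$ with norm at most $\Theta$, for $2\leq j\leq\infty$. Second, by Schur's test, the operator $G$ with kernel $C(y,z)^2$ has norm at most $\Theta^2$ on every $\mathbb{L}_j(\mathrm{d}\nu)$.

Take $F=r(y)^{p-1}$ in \eqref{eq:ibp2}. By \eqref{eq:update},
\[
|D_zF|\lesssim\Theta^{p-2}|C(y,z)|\big(|r(y)|^{p-1}+|r(z)|^{p-1}\big).
\]
Integrating in $y$ and using the bound on $G$, we obtain $\EX|r|_p^p\lesssim|\bar r_f|_p\EX[\Theta^p|r|_p^{p-1}]$. The same holds for $u$, whose mean is $g$. H\"older's inequality and \eqref{eq:Theta} give
\begin{equation}\label{eq:Lp}
\EX\|r\|_p^p\lesssim N^\varepsilon\|\bar r_f\|_p^p,\qquad\EX\|u\|_p^p\lesssim N^\varepsilon\|g\|_\infty^p .
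\end{equation}

\subsubsection{The normal approximation}

We follow the scheme used by \citet{PSTU10} for Poisson functionals. Normalize so that $\|g\|_\infty=\|\bar r_f\|_p=1$. Let $\vartheta=\|g\bar r_f\|_2\leq1$ and $U=|r|+|u|$. Put $\Gamma=\int g\,u\,r^2c^{-1}\dd\nu$. By \eqref{eq:Z} and \eqref{eq:varorder}, $\varsigma^2:=\Var Z=\EX\Gamma\geq N\vartheta^2$. Take $F=\varphi(Z/\varsigma)$ in \eqref{eq:Z}. Taylor's formula and Stein's bound give
\begin{equation}\label{eq:stein}
d_W\big(Z/\varsigma,\mathcal{N}(0,1)\big)\leq\frac{\sqrt{\Var\Gamma}}{\varsigma^2}+\frac1{\varsigma^3}\EX\int\frac{|r|^3u^2}{c^2}\dd\nu .
\end{equation}
By \eqref{eq:Lp}, the second term is $\mathcal{O}(N^{-1/2+\varepsilon}\vartheta^{-3})$.

For the first term, let $\ell=C_z/c(z)$, so that $|\ell|\lesssim\Theta$. Adding $z$ replaces $u$, $r$ and $c$ by $u-u(z)\ell$, $r-r(z)\ell$ and $c-c(z)\ell^2\geq b_0$. Separating the terms that are linear in $\ell$, we find
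\[
D_z\Gamma=-\frac{u(z)}{c(z)}\,C\Big[\frac{gr^2}c\Big](z)-\frac{2r(z)}{c(z)}\,C\Big[\frac{gur}c\Big](z)+\mathcal{O}\Big(\Theta^4\big(G[U^3](z)+q(z)U(z)^3\big)\Big).
\]
H\"older's inequality and the two operator bounds give
\[
\Big(\int(D_z\Gamma)^2\dd\nu(z)\Big)^{1/2}\lesssim\Theta\,|U|_p\,|U^2|_2+\Theta^6|U^3|_2\lesssim\Theta^6N^{1/2+1/p}\|U\|_p^3 .
\]
By Lemma~\ref{lem:poincare}, $\Var\Gamma\lesssim N^{1+2/p}\EX[\Theta^{13}\|U\|_p^6]$. Since $p>6$, this is $\mathcal{O}(N^{1+2/p+\varepsilon})$ by \eqref{eq:Theta} and \eqref{eq:Lp}. Inserting this bound into \eqref{eq:stein}, with $\varepsilon=2/p$, proves \eqref{eq:clt}.\qed

\section{More concrete examples of RKHSs}

In the first two subsections, $\tau=0$, $\lambda\leq1$ and $J=\lambda^{-1/(2s)}$. Constants depend on $s$ and $d$. We use the elementary bound $p_\bx(y)\geq\psi(y)^2/\|\psi\|_\F^2$, valid for every $\psi\in\F$ that vanishes on $\bx$. A fixed smooth bump on $\mathbb{T}^d$, rescaled to radius $h\leq1/2$, has squared $H^s$ norm $\mathcal{O}(h^{d-2s})$.

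\subsection{Korobov spaces: proof of Corollary~\ref{cor:korobov}}

The Fourier coefficients of $k_\lambda$ are $\pi_m=(1+(\langle m\rangle/J)^{2s})^{-1}$. The counting formula of Appendix~\ref{app:borrowed} and summation by parts give
\[
N\sim c_J\int_0^\infty\frac{\mathrm{d}t}{1+t^{2s}},\qquad v\sim c_J\int_0^\infty\frac{t^{2s}\dd t}{(1+t^{2s})^2},\qquad c_J=\frac{2^d}{(d-1)!}J\log^{d-1}J .
\]
An integration by parts shows that $N/v\to2s$. The trace of $k_\lambda$ is of order $\lambda^{-1/(2s)}\log^{d-1}(\mathrm{e}/\lambda)$ for $\lambda\leq1$, and it is $\mathcal{O}(1/\lambda)$ for $\lambda\geq1$. So Assumption~\ref{hyp:regular} holds with $\gamma=1/(2s)$ and a fixed $A$. By \eqref{eq:HL}, and since $8s>3$,
\[
\kappa\lesssim N^{-3}\sum_m\min\{1,J/\langle m\rangle\}^{8s}\langle m\rangle^2\lesssim N^{-3}J^3\log^{d-1}J\asymp(\log J)^{-2(d-1)} .
\]

To bound $B$, let $h$ be the distance from $y_1$ to the nearest first coordinate of a node, capped at $1/2$. A bump that depends only on the first coordinate gives $p_\bx(y)\gtrsim h^{2s-1}$. Hence
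\[
\big(\lambda N/p_\bx(y)\big)^\gamma\lesssim\frac NJ(Nh)^{\gamma-1}.
\]
The nodes have intensity $N$, so $\mathbb{P}(Nh\leq t)\leq2t$, and $B\lesssim N/J\asymp\log^{d-1}J$. Theorem~\ref{thm:exact} with $\varepsilon=1/24$ now gives an error $\mathcal{O}((\log J)^{-(d-1)/24})$, which tends to zero for $d\geq2$.\qed

\subsection{Sobolev spaces: proof of Proposition~\ref{prop:sobolev}}

Here $N\asymp J^d$, and Assumption~\ref{hyp:regular} holds with $\gamma=d/(2s)$. Let $h$ be the distance from $y$ to the nearest node, capped at $1/2$. Then $p_\bx(y)\gtrsim h^{2s-d}$, so that $(\lambda N/p_\bx(y))^\gamma\lesssim(Nh^d)^{\gamma-1}$. Since $\mathbb{P}(Nh^d\leq t)\lesssim t$, we get $B\lesssim1$. Theorem~\ref{thm:order} gives the first claim.

For the second claim, by \eqref{eq:gap}, it suffices to show that $Y=\Tr C+\alpha|\bx|$ satisfies $\Var Y\gtrsim N$ for small $\lambda$. Perturb $L$ to $L+t(\alpha L-L^2)$, where $L^2$ is the operator square. At $t=0$, the derivative of the log-density of $\bx$ is $Y-\EX Y$. The derivative of the DPP kernel $k_\lambda$ is the stationary kernel $E$ with Fourier coefficients $\alpha\pi_m(1-\pi_m)-\pi_m^2$. By the choice of $\alpha$, $E(0)=0$.

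Let $T=\sum_{i\neq j}\psi(x_i-x_j)$, where $\psi(z)=\psi_0(Jz)$ and $\psi_0$ is even, continuous and compactly supported. Then $\EX T=\int\psi(z)(k_\lambda(0)^2-k_\lambda(z)^2)\dd z$. The likelihood ratio of the perturbation is $\exp(\mathcal{O}(|t|(1+|\bx|)))$, so we may differentiate under the expectation:
\[
\Cov(Y,T)=-2\int\psi\,k_\lambda\,E\dd z .
\]
By Hadamard's inequality, the $j$-point correlation function is at most $N^j$. Lemma~\ref{lem:poincare} thus gives
\[
\Var T\leq4\big(N^2\|\psi\|_2^2+N^3\|\psi\|_1^2\big)\lesssim N .
\]

As $J\to\infty$, Riemann sums show that $\alpha\to\alpha_0=2s/d-1>0$. They also show that $J^{-d}k_\lambda(z/J)$ and $J^{-d}E(z/J)$ converge locally uniformly. The limits $k_0$ and $E_0$ are the Fourier transforms of $\pi(\xi)=(1+|\xi|^{2s})^{-1}$ and of $\alpha_0\pi(1-\pi)-\pi^2$. The latter function is positive outside a ball, and it is equivalent to $\alpha_0|\xi|^{-2s}$ at infinity.

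Suppose that $E_0$ vanishes near the origin. Then the Fourier transform of this positive tail is smooth at the origin, so the tail has moments of all orders, which is false. Since $k_0(0)>0$, we conclude that $k_0E_0\not\equiv0$. Choose $\psi_0$ with $\int\psi_0k_0E_0\neq0$. Then $|\Cov(Y,T)|\gtrsim J^d\asymp N$, and the Cauchy--Schwarz inequality gives $\Var Y\gtrsim N$.\qed

\subsection{Theorem~\ref{thm:quadrature} can fail without regularization}\label{app:counterexample}

Let $\X=\mathbb{Z}_n\times\{\pm1\}$ with the uniform measure, and let $k((j,a),(j',a'))=1+n\,aa'\,\bm 1_{j=j'}$. This kernel is homogeneous, and its $n+1$ nonzero eigenvalues equal $1$. Take $\lambda=1$, $\tau=0$ and $f=g=1$. Assumption~\ref{hyp:regular} holds with $A=2$ and $\gamma=1$.

If $\bx$ contains both $(j,1)$ and $(j,-1)$ for some $j$, the constant function is a combination of kernel translates at the nodes, and $Q_g(f)=2$. Otherwise $\bm K_0(\bx)=n\bm I+\bm 1\bm 1^\intercal$, and $Q_g(f)=2|\bx|/(n+|\bx|)$. Since $|\bx|/n\to1/2$ in probability, the error is at least $1/4$ with probability tending to one. The variance is therefore not $\mathcal{O}(1/N)$. Adding a small enough multiple of the identity to $k$ makes $\F$ dense and, by continuity, preserves this conclusion.

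\begin{thebibliography}{99}\small

\bibitem[Anari et~al.(2019)]{ALOV19} N.~Anari, K.~Liu, S.~Oveis Gharan and C.~Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. \emph{STOC}, 2019.

\bibitem[arXiv:2612.40473(2027)]{RPC27} Kernel interpolation with continuous randomly pivoted Cholesky. Preprint, arXiv:2612.40473.

\bibitem[Bach(2017)]{Bac17} F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.}, 18, 2017.

\bibitem[Bakhvalov(1959)]{Bak59} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in \emph{J. Complexity}, 31, 2015.

\bibitem[Bandoni et~al.(2026)]{BRS26} E.~Bandoni, C.~Robert and J.~Stoehr. Rate-optimal randomised kernel quadrature. arXiv:2605.18134.

\bibitem[Bardenet and Hardy(2020)]{BaHa20} R.~Bardenet and A.~Hardy. Monte Carlo with determinantal point processes. \emph{Ann. Appl. Probab.}, 30, 2020.

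\bibitem[Belhadji et~al.(2020)]{BBC20} A.~Belhadji, R.~Bardenet and P.~Chainais. Kernel interpolation with continuous volume sampling. \emph{ICML}, 2020. arXiv:2002.09677.

\bibitem[Belhadji et~al.(2023)]{BBC23} A.~Belhadji, R.~Bardenet and P.~Chainais. Signal reconstruction using determinantal sampling. arXiv:2310.09437.

\bibitem[Bordelon et~al.(2020)]{BCP20} B.~Bordelon, A.~Canatar and C.~Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. \emph{ICML}, 2020.

\bibitem[Chen et~al.(2011)]{CGS11} L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem[Cheng and Montanari(2024)]{ChMo24} C.~Cheng and A.~Montanari. Dimension free ridge regression. \emph{Ann. Statist.}, 52, 2024.

\bibitem[Chkifa et~al.(2026)]{CDKU26} A.~Chkifa, M.~Dolbeault, D.~Krieg and M.~Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719.

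\bibitem[De~Marchi and Schaback(2010)]{DeSc10} S.~De~Marchi and R.~Schaback. Stability of kernel-based interpolation. \emph{Adv. Comput. Math.}, 32, 2010.

\bibitem[Derezi\'nski(2019)]{Der19} M.~Derezi\'nski. Fast determinantal point processes via distortion-free intermediate sampling. \emph{COLT}, 2019.

\bibitem[Derezi\'nski et~al.(2020)]{DLM20} M.~Derezi\'nski, F.~Liang and M.~W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. \emph{NeurIPS}, 2020.

\bibitem[Dolbeault et~al.(2023)]{DKU23} M.~Dolbeault, D.~Krieg and M.~Ullrich. A sharp upper bound for sampling numbers in $L_2$. \emph{Appl. Comput. Harmon. Anal.}, 63, 2023.

\bibitem[Epperly and Moreno(2023)]{EpMo23} E.~N. Epperly and E.~Moreno. Kernel quadrature with randomly pivoted Cholesky. \emph{NeurIPS}, 2023.

\bibitem[Georgii and Yoo(2005)]{GeYo05} H.-O. Georgii and H.~J. Yoo. Conditional intensity and Gibbsianness of determinantal point processes. \emph{J. Stat. Phys.}, 118, 2005.

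\bibitem[Hough et~al.(2006)]{HKPV06} J.~B. Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag. Determinantal processes and independence. \emph{Probab. Surv.}, 3, 2006.

\bibitem[Huang and Tropp(2021)]{HuTr21} D.~Huang and J.~A. Tropp. From Poincar\'e inequalities to nonlinear matrix concentration. \emph{Bernoulli}, 27, 2021.

\bibitem[Krieg(2019)]{Kri19} D.~Krieg. Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.}, 49, 2019.

\bibitem[K\"uhn et~al.(2015)]{KSU15} T.~K\"uhn, W.~Sickel and T.~Ullrich. Approximation of mixed order Sobolev functions on the $d$-torus: asymptotics, preasymptotics, and $d$-dependence. \emph{Constr. Approx.}, 42, 2015.

\bibitem[Last and Penrose(2017)]{LaPe17} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Mallinar et~al.(2022)]{Mal22} N.~Mallinar, J.~B. Simon, A.~Abedsoltan, P.~Pandit, M.~Belkin and P.~Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. \emph{NeurIPS}, 2022.

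\bibitem[Misiakiewicz and Saeed(2024)]{MiSa24} T.~Misiakiewicz and B.~Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

\bibitem[Mutn\'y et~al.(2020)]{MDK20} M.~Mutn\'y, M.~Derezi\'nski and A.~Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. \emph{AISTATS}, 2020.

\bibitem[Narcowich et~al.(2006)]{NWW06} F.~J. Narcowich, J.~D. Ward and H.~Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. \emph{Constr. Approx.}, 24, 2006.

\bibitem[Novak(1988)]{Nov88} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer, 1988.

\bibitem[Oates et~al.(2017)]{OGC17} C.~J. Oates, M.~Girolami and N.~Chopin. Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. B}, 79, 2017.

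\bibitem[Peccati et~al.(2010)]{PSTU10} G.~Peccati, J.~L. Sol\'e, M.~S. Taqqu and F.~Utzet. Stein's method and normal approximation of Poisson functionals. \emph{Ann. Probab.}, 38, 2010.

\bibitem[Simon et~al.(2023)]{Sim23} J.~B. Simon, M.~Dickens, D.~Karkada and M.~R. DeWeese. The eigenlearning framework: a conservation law perspective on kernel ridge regression and wide neural networks. \emph{Trans. Mach. Learn. Res.}, 2023.

\bibitem[Sollich(1999)]{Sol99} P.~Sollich. Learning curves for Gaussian processes. \emph{Advances in Neural Information Processing Systems}, 11, 1999.

\bibitem[Steinwart and Scovel(2012)]{StSc12} I.~Steinwart and C.~Scovel. Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs. \emph{Constr. Approx.}, 35, 2012.

\bibitem[Zygmund(1959)]{Zyg59} A.~Zygmund. \emph{Trigonometric Series}, volume~II. Cambridge University Press, 1959.

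\end{thebibliography}

\end{document}
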